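\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=purple,linkcolor=blue]{hyperref}
\usepackage{xcolor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bary}{Bar}

\title{Fair regression and fair classification agree for every outcome\\ exactly in series-parallel populations}
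\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under demographic parity and without access to the sensitive attribute, thresholding the optimal fair regression function yields the optimal fair classifiers only when these are nested. We determine, for any number $K$ of groups, the joint laws of features and sensitive attribute for which this happens whatever the outcome to be predicted. They are exactly those whose population is assembled from homogeneous cells by series and parallel compositions. In such a population, the optimal fair regression function has a closed form, which alternates Wasserstein barycenters and mixtures. In any other population, and in particular as soon as the posterior law of the attribute takes more than $2K-1$ values, nestedness fails for an open and dense set of outcomes. We also determine how large the failure can be. Thresholding loses at most $1/8$ in accuracy, which is sharp for two groups, and the loss integrated over all thresholds obeys a sharp logarithmic inequality.
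\end{abstract}

\section{Introduction}

\subsection{Motivation}

A score usually serves for more than one decision. A lender estimates a probability of repayment once, and then moves the cutoff as its costs change. Without a fairness constraint, this practice loses nothing. The same is true under demographic parity in the \emph{awareness framework}, where predictions may use the sensitive attribute $S$ \cite{GSC}.

In the \emph{unawareness framework}, predictions use only the features $X$, and the practice can fail. For two groups, Divol and Gaucher \cite{DG} proved that it is optimal precisely when the acceptance regions of the optimal fair classifiers are \emph{nested}. They showed that this is always the case when $S$ is a function of $X$, and they built an example where it is not.

Nestedness depends on the outcome $Y$, and checking it amounts to solving all the classification problems. Yet the sufficient condition just mentioned does not involve $Y$. This suggests the question studied here: \emph{which laws of $(X,S)$ make the problem nested for every outcome?} The answer identifies the property of the awareness framework that is responsible for the equivalence between regression and classification.

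\subsection{Problem statement}

We fix a pair $(X,S)$ with values in $\cX\times\{1,\dots,K\}$, where $\cX$ is a measurable space, and call its law the \emph{population}. We write $\mu$ for the law of $X$. The following assumption, in force throughout, lets us work with deterministic predictors.

\begin{assumption}\label{ass}
The measure $\mu$ is atomless.
\end{assumption}

A measurable function $f$ on $\cX$ is \emph{fair} if $f(X)$ is independent of $S$, and a set is fair if its indicator is. A response $Y\in\{0,1\}$ matters only through $\eta(x)=\E[Y|X=x]$. We therefore call any measurable $\eta:\cX\to[0,1]$ an \emph{outcome}, and we equip the set $\cH$ of outcomes with the norm $\|\cdot\|$ of $L^2(\mu)$. A regression function $f$ has risk $\cR_{sq}(f)=\E[(Y-f(X))^2]$. For $y\in(0,1)$, a classifier $g=\ones_G$ has risk
\begin{align*}
\cR_y(g)&=y\,\P(Y=0,\ g(X)=1)+(1-y)\,\P(Y=1,\ g(X)=0)\\
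&=(1-y)\E[Y]-J_y(G),\qquad\text{where}\quad J_y(G)=\int_G(\eta-y)\dd\mu .
\end{align*}
We denote by $\cR^*_{sq}$ and $\cR_y^*$ the infima of these risks over fair predictors, and call a fair predictor \emph{optimal} if it attains the relevant infimum. The next definition is that of \cite{DG}, phrased so as to make sense for any $K$.

\begin{definition}[Nested outcome]
An outcome is nested if there are optimal fair classifiers $(g_y)_{y\in(0,1)}$ such that $y\mapsto g_y(x)$ is nonincreasing for $\mu$-almost every $x$.
\end{definition}

Integrating the formula for $\cR_y$ gives $\cR_{sq}(f)=2\int_0^1\cR_y(\ones\{f\ge y\})\dd y$ for $f:\cX\to[0,1]$, an instance of Schervish's representation \cite{Sch}. This leads to a measure of the failure of nestedness.

\begin{definition}[Gap]
The gap of an outcome $\eta$ is $\Gamma(\eta)=\cR^*_{sq}-2\int_0^1\cR_y^*\dd y$.
\end{definition}

For every fair $f:\cX\to[0,1]$, we then have
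\begin{equation}\label{eq:gap}
2\int_0^1\big(\cR_y(\ones\{f\ge y\})-\cR_y^*\big)\dd y=\cR_{sq}(f)-\cR_{sq}^*+\Gamma(\eta).
\end{equation}
Truncation to $[0,1]$ preserves fairness and does not increase $\cR_{sq}$. Hence $\Gamma(\eta)$ is the infimum of the left-hand side of \eqref{eq:gap}: it is the price of using one fair score for all thresholds.

\paragraph{Notation} Let $q(x)=(\P(S=s|X=x))_{s\le K}\in\R^K$ be the \emph{posterior} at $x$. For $A\subset\cX$ with $\mu(A)>0$, let $\mu_A=\mu(\cdot|A)$, and let $p_A=\int q\dd\mu_A$ be the vector of group proportions in $A$. Let $\Pi_A$ be the support of the pushforward $q\sharp\mu_A$, and let $L_A=\spn\Pi_A$. We drop the subscript when $A=\cX$, and we choose a version of $q$ with values in $\Pi$. All subsets of $\cX$ are measurable.

\subsection{Related work}

\paragraph{The awareness framework} When $S$ is observed, the law of the optimal fair regression function is the Wasserstein barycenter of the laws of $\eta$ in the groups \cite{CDHOP,LLR}; see \cite{FWWZ} for other losses. Its thresholds are optimal fair classifiers \cite{GSC}, and barycenters also govern multi-class classification \cite{XYZ}. A related literature looks for a signal that is independent of $S$ and most informative in the sense of Blackwell. He, Sandomirskiy and Tamuz \cite{HST} show that one exists for a binary state. Strack and Yang \cite{SY} describe all such private signals, and Ercan \cite{Erc} classifies the sources that admit a greatest one. In these results, the signal may be computed from $S$.

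\paragraph{The unawareness framework} Here the optimal fair classifiers compare $\eta(x)$ with a linear function of $q(x)$ \cite{MW,GSC}. For two groups, \cite{DG} reduces fair regression to a transport problem in the plane, and \cite{GDFGL} extends the reduction to relaxed constraints. Both papers point out the lack of a closed-form solution. A numerical method for $K$ groups is given in \cite{CHT}. We know of no earlier description of the populations in which all outcomes are nested, nor of sharp bounds on the loss caused by thresholding.

\paragraph{Series-parallel structures} These structures come from network theory \cite{Duf,Bry}. The closest analogue of our characterization is a theorem of Bein, Brucker and Tamir \cite{BBT}: in an acyclic two-terminal network, the greedy algorithm finds minimum-cost flows for all costs and capacities if and only if the network is series-parallel. In our problem no network is given, and the posteriors may form a continuum. Both the finiteness and the network structure are conclusions. The combinatorial step relies on a classical theorem about read-once functions \cite{Gur,KLNSW}.

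\subsection{Outline and contribution}

Section~\ref{sec:sp} defines series-parallel populations and collects the tools that we use. Roughly speaking, two subpopulations are \emph{in series} if parity forces them to receive the same distribution of predictions, and \emph{in parallel} if parity constrains each of them separately. Sections~\ref{sec:formula} and~\ref{sec:char} establish our main result.

\begin{theorem}[Informal\footnotemark]
Every outcome is nested if and only if the population is series-parallel. In that case, the optimal fair regression function is computed by taking a Wasserstein barycenter at each series composition and a mixture at each parallel composition. Otherwise, $\Gamma>0$ on an open and dense set of outcomes.
\end{theorem}
\footnotetext{See Theorems~\ref{thm:formula} and~\ref{thm:main} for precise statements.}

The class is strictly larger than the awareness framework, but it is narrow: the posterior can take at most $2K-1$ values. It does not grow if one asks for the equivalence only at the threshold $1/2$. Since failure is the rule, Section~\ref{sec:size} determines its largest possible size.

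\begin{theorem}[Informal\footnotemark]
Thresholding an optimal fair regression function at $1/2$ loses at most $1/8$ in accuracy against the best fair classifier. Moreover, if fair regression explains a fraction $r$ of the variance of $Y$, then
\[
\Gamma(\eta)\le \mathrm{Var}(Y)\,\frac r2\log\frac1r\le\frac1{8e}.
\]
None of the constants $1/8$, $1/2$ and $1/(8e)$ can be improved.
\end{theorem}
\footnotetext{See Theorems~\ref{thm:accuracy} and~\ref{thm:log} for precise statements.}

\section{A short introduction to series-parallel structures}\label{sec:sp}

We first define the two compositions and describe their effect on the parity constraint. We then state the classical results needed later.

\subsection{Series and parallel compositions}

\begin{definition}[Series-parallel population]
Let $A=A_1\sqcup A_2$, where both parts have positive mass. The parts are in series if $L_{A_1}\cap L_{A_2}=\{0\}$. They are in parallel if $p_{A_1}=p_{A_2}$ and $L_{A_1}\cap L_{A_2}=\R p_A$. A cell is a set of positive mass on which $q$ is almost everywhere constant. The population is series-parallel if $\cX$ is obtained from finitely many disjoint cells by successive compositions in series or in parallel.
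\end{definition}

We say that $G\subset A$ is \emph{fair in $A$} if $\int_Gq\dd\mu\in\R p_A$. Summing the coordinates shows that the integral then equals $\mu(G)p_A$. A function on $A$ is fair in $A$ if the preimages of all Borel sets are. For $A=\cX$, this is the earlier notion of fairness.

\begin{lemma}\label{lem:fairsets}
Let $G\subset A=A_1\sqcup A_2$ and $G_i=G\cap A_i$.
\begin{enumerate}
\item If the parts are in series, $G$ is fair in $A$ if and only if each $G_i$ is fair in $A_i$ and $\mu_{A_1}(G_1)=\mu_{A_2}(G_2)$.
\item If they are in parallel, $G$ is fair in $A$ if and only if each $G_i$ is fair in $A_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_i=\int_{G_i}q\dd\mu\in L_{A_i}$. The set $G$ is fair in $A$ exactly when, for some $t\in\R$,
\[
z_1+z_2=t\mu(A_1)p_{A_1}+t\mu(A_2)p_{A_2}.
\]
In the series case, the sum $L_{A_1}+L_{A_2}$ is direct, so this means that $z_i=t\mu(A_i)p_{A_i}$ for $i=1,2$. In the parallel case, it implies that $z_1,z_2\in L_{A_1}\cap L_{A_2}=\R p_A$, and the converse is immediate.
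\end{proof}

\begin{lemma}\label{lem:count}
In a series-parallel population, $|\Pi|\le 2K-1$.
\end{lemma}

\begin{proof}
We show that $|\Pi_A\setminus\{p_A\}|\le2\dim L_A-2$ for each set $A$ of the decomposition. This holds for a cell. Let $d_i=\dim L_{A_i}$. In the series case, $\dim L_A=d_1+d_2$ and $|\Pi_A|\le(2d_1-1)+(2d_2-1)$. In the parallel case, $\dim L_A=d_1+d_2-1$ and $|\Pi_A\setminus\{p_A\}|\le(2d_1-2)+(2d_2-2)$.
\end{proof}

\subsection{Read-once functions and atomless measures}

Let $\varphi$ be a nonconstant, nondecreasing function from the subsets of a finite set $\Omega$ to $\{0,1\}$. A \emph{path} is a minimal set $T$ with $\varphi(T)=1$. A \emph{cut} is a minimal set $C$ with $\varphi(\Omega\setminus C)=0$. The function is \emph{read-once} if it is given by a formula in $\wedge$ and $\vee$ in which no variable is repeated.

\begin{theorem}[\cite{Gur,KLNSW}]\label{thm:gurvich}
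The function $\varphi$ is read-once if and only if $|T\cap C|=1$ for every path $T$ and every cut $C$.
\end{theorem}

Suppose that $\varphi$ is read-once, that $|\Omega|\ge2$, and that each element lies on a path, so that all variables occur in the formula. The outermost operation then splits $\Omega$ into two nonempty parts. If it is $\wedge$, each cut is contained in one part. If it is $\vee$, each path is contained in one part.

We also use two properties of an atomless probability measure $\mu$. \emph{Lyapunov's theorem} \cite{Lya} states that for an integrable $\Phi:\cX\to\R^n$ and a measurable $\psi:A\to[0,1]$, there is a set $G\subset A$ with $\int_G\Phi\dd\mu=\int_A\psi\Phi\dd\mu$. \emph{Ryff's theorem} (\cite{Ryf}; see \cite[Appendix A.3]{FS}) states that a real random variable with quantile function $Q$ is almost surely equal to $Q(U)$, for some uniform variable $U$ defined on the same space.

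\section{Fair regression in series-parallel populations}\label{sec:formula}

In this section only, $Y$ is any square-integrable real response. We solve the fair regression problem in Section~\ref{sub:formula} and give examples in Section~\ref{sub:examples}.

\subsection{Alternating barycenters and mixtures}\label{sub:formula}

Fix a series-parallel decomposition. To each of its sets $A$ we attach a law $\nu_A$ on $\R$, with c.d.f. $F_A$ and quantile function $Q_A$. Writing $\alpha_i=\mu_A(A_i)$, we set
\[
\begin{cases}
\nu_A=\eta\sharp\mu_A&\text{if $A$ is a cell,}\\
Q_A=\alpha_1Q_{A_1}+\alpha_2Q_{A_2}&\text{if $A_1$ and $A_2$ are in series,}\\
F_A=\alpha_1F_{A_1}+\alpha_2F_{A_2}&\text{if $A_1$ and $A_2$ are in parallel.}
\end{cases}
\]
The second line defines a Wasserstein barycenter, and the third a mixture.

\begin{theorem}\label{thm:formula}
In a series-parallel population, there is an optimal fair regression function $f^*$ with law $\nu_\cX$ such that, for every $y\in\R$, the set $\{f^*\ge y\}$ maximizes $J_y$ among fair sets. If $\nu_A$ is atomless for every cell $A$ of the decomposition, then the optimal fair regression function is unique up to null sets. It equals $f_\cX$, where $f_A=\eta$ on a cell and, for $x\in A_i$,
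\begin{equation}\label{eq:formula}
f_A(x)=\begin{cases}
Q_A\circ F_{A_i}\circ f_{A_i}(x)&\text{in the series case,}\\
f_{A_i}(x)&\text{in the parallel case.}
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $H_A(t)=\int_{1-t}^1Q_A(u)\dd u$. For all $t\in[0,1]$ and $y\in\R$,
\begin{equation}\label{eq:dual}
H_A(t)-yt=\int_{1-t}^1(Q_A(u)-y)\dd u\le\int(z-y)_+\dd\nu_A(z),
\end{equation}
with equality if $0<t<1$ and $y=Q_A(1-t)$.

\medskip\noindent\textbf{Step 1: construction of a fair ranking.}
We prove two statements by induction on $A$.
\begin{itemize}
\item[(a)] There is a function $U_A:A\to(0,1)$, fair in $A$ and uniformly distributed under $\mu_A$, such that $\E_{\mu_A}[\eta|U_A]=Q_A(U_A)$.
\item[(b)] If $G$ is fair in $A$ and $\mu_A(G)=t$, then $\int_G\eta\dd\mu_A\le H_A(t)$.
\end{itemize}
For $t\in\{0,1\}$, statement (b) follows from (a). We thus take $0<t<1$ and set $y=Q_A(1-t)$.

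If $A$ is a cell, every function is fair in $A$, and (a) is Ryff's theorem. For (b), note that $\int_G(\eta-y)\dd\mu_A\le\int(\eta-y)_+\dd\mu_A=H_A(t)-yt$.

In the series case, let $U_A=U_{A_i}$ on $A_i$. This function is uniform on both parts, so it is fair in $A$ by Lemma~\ref{lem:fairsets}. It is also independent of the index $i$, whence $\E_{\mu_A}[\eta|U_A]=\sum_i\alpha_iQ_{A_i}(U_A)=Q_A(U_A)$. If $G$ is fair in $A$, then each $G_i=G\cap A_i$ is fair in $A_i$ and has relative mass $t$. Averaging the two induction hypotheses gives (b).

In the parallel case, equip $\{1,2\}\times(0,1)$ with the product of $(\alpha_1,\alpha_2)$ and the Lebesgue measure. The variable $(i,u)\mapsto Q_{A_i}(u)$ has law $\nu_A$, so it equals $Q_A(U'(i,u))$ for a uniform variable $U'$. Let $U_A=U'(i,U_{A_i})$ on $A_i$. This function is uniform, and it is fair in $A$ by Lemma~\ref{lem:fairsets}. Since $\E_{\mu_A}[\eta|i,U_{A_i}]=Q_{A_i}(U_{A_i})=Q_A(U_A)$, statement (a) follows from the tower property. If $G$ is fair in $A$ and $t_i=\mu_{A_i}(G_i)$, then Lemma~\ref{lem:fairsets}, the induction hypothesis and \eqref{eq:dual} give
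\begin{equation}\label{eq:par}
\int_G(\eta-y)\dd\mu_A\le\sum_i\alpha_i\big(H_{A_i}(t_i)-yt_i\big)\le\sum_i\alpha_i\int(z-y)_+\dd\nu_{A_i}(z)=H_A(t)-yt .
\end{equation}

\medskip\noindent\textbf{Step 2: optimality.}
The function $f^*=Q_\cX(U_\cX)$ is fair, has law $\nu_\cX$, and satisfies $\E[\eta|f^*]=f^*$. For every $y\in\R$ and every fair set $G$ of mass $t$,
\begin{equation}\label{eq:root}
J_y(G)\le H_\cX(t)-yt\le\int(z-y)_+\dd\nu_\cX(z)=J_y(\{f^*\ge y\}).
\end{equation}
For real $h$ and $z$, we have $(h-z)^2=2\int_\R(h-y)(\ones\{h\ge y\}-\ones\{z\ge y\})\dd y$, with a nonnegative integrand. By Tonelli's theorem, every $f$ satisfies
\begin{equation}\label{eq:layers}
\|\eta-f\|^2=2\int_\R\big(J_y(\{\eta\ge y\})-J_y(\{f\ge y\})\big)\dd y .
\end{equation}
Among fair functions, $f^*$ minimizes the integrand for each $y$. As $\cR_{sq}(f)$ and $\|\eta-f\|^2$ differ by a constant, $f^*$ is optimal.

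\medskip\noindent\textbf{Step 3: the atomless case.}
If the laws attached to the cells are atomless, so are all the $\nu_A$. Then $F_A\circ Q_A$ is the identity, and $f_A=Q_A(U_A)$ satisfies \eqref{eq:formula}. Moreover, each $H_A$ is strictly concave.

We claim that for each $t$, at most one set achieves equality in (b), up to null sets. This is clear for $t\in\{0,1\}$. For other values of $t$ and a cell, the set must be $\{\eta\ge Q_A(1-t)\}$. In the series case, equality must hold in both parts, with relative mass $t$. In the parallel case, equality in \eqref{eq:par} determines each $t_i$ by strict concavity, and forces equality in both parts. The claim follows by induction. Applying the last argument to \eqref{eq:root}, we see that $J_y$ has a unique fair maximizer. By \eqref{eq:layers}, an optimal $f$ satisfies $\{f\ge y\}=\{f^*\ge y\}$ up to a null set for almost every $y$. Hence $f=f^*$ almost everywhere.
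\end{proof}

\subsection{Examples}\label{sub:examples}

In the awareness framework, the posteriors are the vectors of the canonical basis. All compositions are in series, and \eqref{eq:formula} is the formula of \cite{CDHOP,LLR}. In the next examples, $X$ contains an imperfect record of $S$, and the other features carry no further information on $S$.

\begin{example}[Coarse and missing records]
Let $S$ be uniform on $\{1,2,3\}$. The record is blank with probability $a\in(0,1)$. Otherwise it shows $S$, except that members of groups 2 and 3 are marked ``2 or 3'' with probability $b\in(0,1)$. The cells ``2'' and ``3'' are in series. Their union is in parallel with ``2 or 3'', the result is in series with ``1'', and the whole is in parallel with the blank cell. Denoting weighted Wasserstein barycenters by $\bary$, we obtain
\[
\nu_\cX=a\,\nu_{\mathrm{blank}}+(1-a)\bary_{\frac13,\frac23}\Big(\nu_1,\ b\,\nu_{2\,\mathrm{or}\,3}+(1-b)\bary_{\frac12,\frac12}(\nu_2,\nu_3)\Big).
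\]
There are five posteriors. Iterating the construction shows that Lemma~\ref{lem:count} is sharp for every $K$.
\end{example}

\begin{example}[Several sources]
Let $S=(S_1,\dots,S_k)$, where all combinations of values occur. Each record comes from one of $k$ sources, chosen independently of $S$, and source $j$ reports $(j,S_j)$. Within source $j$, the cells are in series, and their posteriors span the space of vectors $s\mapsto p(s)u(s_j)$, with $u$ arbitrary. A function of $s_j$ that is also a function of $(s_1,\dots,s_{j-1})$ is constant, so the sources are in parallel. It is therefore optimal to repair each source on its own: no compensation between sources is possible.
\end{example}

\section{Characterizing nestedness for every outcome}\label{sec:char}

We now show that Theorem~\ref{thm:formula} extends to no other population. The link between the two directions is the following condition on the position of $p$ among the posteriors:
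\begin{equation}\label{eq:C}\tag{\textbf{Centered}}
\text{for every }T\subset\Pi,\qquad p\in\spn T\ \Longrightarrow\ p\in\conv T .
\end{equation}
The coordinates of all these vectors sum to one, so a linear combination of posteriors that equals $p$ is always an affine combination.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] Every outcome is nested.
\item[(ii)] For every outcome, there is an optimal fair regression function $f^*$ such that $\ones\{f^*\ge y\}$ is an optimal fair classifier for $\cR_y$, for all $y\in(0,1)$.
\item[(iii)] For every outcome, there is an optimal fair regression function $f^*$ such that $\ones\{f^*\ge1/2\}$ is an optimal fair classifier for $\cR_{1/2}$.
\item[(iv)] Condition \eqref{eq:C} holds.
\item[(v)] The population is series-parallel.
\end{enumerate}
If they fail, then $\{\Gamma>0\}$ is open and dense in $\cH$, and contains no nested outcome.
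\end{theorem}

For two groups, the criterion can be read on the function $\Delta\propto q_1/p_1-q_2/p_2$ of \cite{DG}.

\begin{corollary}
For $K=2$, every outcome is nested if and only if, outside a null set, $\Delta$ takes at most one positive value and at most one negative value.
\end{corollary}

Indeed, two distinct posteriors span $\R^2$, so \eqref{eq:C} says that no two of them lie strictly on the same side of $p$. It fails, for instance, when $X$ is Gaussian in each group, with a common nonsingular covariance and different means.

Theorem~\ref{thm:formula} gives (v)$\Rightarrow$(ii), and (ii) clearly implies (i) and (iii). We prove (iv)$\Rightarrow$(v) in Section~\ref{sub:structure}. In Section~\ref{sub:failure}, we show that if (iv) fails, then (i) and (iii) fail and the last assertion holds.

\subsection{Centered populations are series-parallel}\label{sub:structure}

\begin{proposition}\label{prp:structure}
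If \eqref{eq:C} holds, then the population is series-parallel.
\end{proposition}

For finite $\Pi$, this statement is close to the classical description of hyperplane arrangements with a single bounded region \cite{Bry,Zas}. We derive it from Theorem~\ref{thm:gurvich}.

\begin{proof}
In the first three steps, we assume that $\Pi$ is finite and argue by induction on $|\Pi|$. If $|\Pi|=1$, then $\cX$ is a cell, so let $|\Pi|\ge2$. We have $p=\sum_{v\in\Pi}w_vv$, with $w_v=\mu(q=v)>0$. For $T\subset\Pi$, let $\varphi(T)=\ones\{p\in\spn T\}$.

\medskip\noindent\textbf{Step 1: paths and cuts.}
A path $T$ is linearly independent by minimality. By \eqref{eq:C}, we can write $p=\sum_v\lambda^T_vv$, where $\lambda^T\in\R^\Pi$ is positive on $T$ and zero elsewhere. Consider the affine space $E=\{\lambda\in\R^\Pi:\sum_v\lambda_vv=p\}$. The polytope $E\cap\R_+^\Pi$ contains the positive vector $w$, so its affine hull is $E$. Its vertices have linearly independent supports, so they are of the form $\lambda^T$. Hence
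\begin{equation}\label{eq:paths}
\text{$E$ is the affine hull of the vectors $\lambda^T$, and every $v\in\Pi$ lies on a path.}
\end{equation}

Let $C$ be a cut and $F=\Pi\setminus C$. For $v\in C$, we have $p\in\spn(F\cup\{v\})\setminus\spn F$, and thus $v\in\spn(F\cup\{p\})$. Therefore $F$ spans a hyperplane of $L$. Let $\ell_C$ be the linear form on $L$ that vanishes on $F$ and satisfies $\ell_C(p)=1$. For $v\in C$, condition \eqref{eq:C} gives $p\in\conv(F\cup\{v\})$, so that $\ell_C(v)>0$. In particular, $\ell_C\ge0$ on $\Pi$.

Conversely, if a hyperplane of $L$ is spanned by posteriors and misses $p$, then the posteriors outside it form a cut. This applies to the facets of the cone generated by $\Pi$, because $p$ is interior to that cone in $L$. The cone contains no line, so
\begin{equation}\label{eq:cuts}
\textstyle\bigcap_C\ker\ell_C=\{0\}.
\end{equation}

\medskip\noindent\textbf{Step 2: a path meets a cut exactly once.}
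Let $T$ be a path, $C$ a cut and $F=\Pi\setminus C$. Since $\varphi(F)=0$, the set $T\cap C$ is nonempty. Hence $T\cup F$ spans $L$, and we can complete $T$ into a basis of $L$ with elements of $F$. For $v\in T\cap C$, let $v^*$ be the corresponding coordinate form. Its kernel is spanned by posteriors, and $v^*(p)=\lambda_v^T>0$. By Step 1, $v^*$ is a positive multiple of some $\ell_{C'}$, so it is nonnegative on $\Pi$. Expanding $\ell_C$ in the dual basis gives
\[
\ell_C=\sum_{v\in T\cap C}\ell_C(v)\,v^*,
\]
with positive coefficients. The left-hand side vanishes on $F$, so each of these forms $v^*$ does too. They are linearly independent and $F$ spans a hyperplane, whence $|T\cap C|=1$.

\medskip\noindent\textbf{Step 3: splitting the population.}
By Theorem~\ref{thm:gurvich} and the comment following it, there is a partition $\Pi=\Pi_1\sqcup\Pi_2$ into nonempty parts such that either each cut or each path is contained in one part. Let $A_i=\{q\in\Pi_i\}$.

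In the first case, each $\ell_C$ vanishes on $L_{A_1}$ or on $L_{A_2}$. By \eqref{eq:cuts}, $L_{A_1}\cap L_{A_2}=\{0\}$, and the parts are in series. Suppose that $T\subset\Pi_1$ and $p_{A_1}\in\spn T$. Then $p\in\spn(T\cup\Pi_2)$, so $p\in\conv(T\cup\Pi_2)$. Projecting onto $L_{A_1}$ along $L_{A_2}$ shows that $p_{A_1}$ is a nonnegative combination of $T$, hence a convex one. Thus $A_1$ satisfies \eqref{eq:C}, and so does $A_2$ by symmetry.

In the second case, $\sum_{v\in\Pi_1}\lambda_v^Tv\in\{0,p\}$ for every path $T$. By \eqref{eq:paths},
\[
\sum_{v\in\Pi_1}\lambda_vv\in\R p\qquad\text{for all }\lambda\in E.
\]
The choice $\lambda=w$ gives $p_{A_1}=p$, and therefore $p_{A_2}=p$. If $z=\sum_{\Pi_1}a_vv=\sum_{\Pi_2}b_vv$ belongs to $L_{A_1}\cap L_{A_2}$, the choice $\lambda=w+(a,-b)$ gives $z\in\R p$. Thus the parts are in parallel. They inherit \eqref{eq:C}, since $p_{A_i}=p$.

In both cases, the induction hypothesis applies to $A_1$ and $A_2$. This settles the finite case.

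\medskip\noindent\textbf{Step 4: the set of posteriors is finite.}
In general, $p$ lies in the relative interior of $\conv\Pi$. Otherwise, some affine form would vanish at $p$ while being nonnegative and not identically zero on the support of $q\sharp\mu$, contradicting $p=\int q\dd\mu$. Hence there is a finite set $\Pi_0\subset\Pi$ whose convex hull is a neighborhood of $p$ in the affine hull of $\Pi$. For any finite $\Pi'$ with $\Pi_0\subset\Pi'\subset\Pi$, the vector $p$ is then a convex combination of $\Pi'$ with positive weights. These weights define a population with set of posteriors $\Pi'$, which satisfies \eqref{eq:C}. By the finite case and Lemma~\ref{lem:count}, $|\Pi'|\le2K-1$. Therefore $\Pi$ is finite.
\end{proof}

\subsection{Nestedness fails generically in other populations}\label{sub:failure}

\begin{lemma}\label{lem:gap}
The gap $\Gamma$ is continuous on $\cH$, and it vanishes at every nested outcome.
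\end{lemma}

\begin{proof}
For a classifier $g$ and a function $f:\cX\to[0,1]$, we have
\[
\cR_y(g)=\int\big(\eta(1-y-g)+yg\big)\dd\mu,\qquad\cR_{sq}(f)=\int\big(\eta(1-2f)+f^2\big)\dd\mu .
\]
These quantities are $1$-Lipschitz in $\eta$. Hence so are $\cR_y^*$ and $\cR_{sq}^*$, and $\Gamma$ is continuous.

If $(g_y)$ is a nested family of optimal fair classifiers, let $f(x)=\sup\{y\in\mathbb Q\cap(0,1):g_y(x)=1\}$, with $\sup\emptyset=0$. For $z\in[0,1)$, the set $\{f>z\}$ is, up to a null set, an increasing union of fair sets. Thus $f$ is fair. Moreover, $\ones\{f\ge y\}=g_y$ almost everywhere whenever $\mu(f=y)=0$. The left-hand side of \eqref{eq:gap} therefore vanishes, and so does its infimum $\Gamma(\eta)$.
\end{proof}

\begin{proposition}\label{prp:dense}
If \eqref{eq:C} fails, then $\{\Gamma>0\}$ is dense in $\cH$.
\end{proposition}

The idea is to create a set of borderline candidates that contains no fair subset of positive mass, but within which the acceptance rate can be changed without breaking parity. Accepting more of these candidates then requires rejecting some who were accepted before.

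\begin{proof}
\textbf{Step 1: the borderline candidates.}
Let $T\subset\Pi$ satisfy $p\in\spn T\setminus\conv T$. Take a linearly independent subset of $T$ whose span contains $p$, and complete it into a basis $v_1,\dots,v_d\in\Pi$ of $L$. One coordinate of $p$ is negative, say $v_1^*(p)<0$. The linear form
\[
\ell(v)=\frac{2v_1^*(v)}{|v_1^*(p)|}+2\sum_{s=1}^Kv(s),\qquad v\in L,
\]
satisfies $\ell(p)=0$ and $\ell(v_i)\ge2$ for all $i$. Let $B=\{x:\ell(q(x))>1\}$ and $M=\max_\Pi|\ell|$.

The vectors $\int_Bhq\dd\mu$, for bounded measurable $h$, form a subspace of $L$. A linear form that vanishes on this subspace vanishes at $q(x)$ for almost every $x\in B$. It thus vanishes at each $v_i$, because $v_i$ belongs to the support of $q\sharp\mu$ and to the open set $\{\ell>1\}$. Hence the subspace is $L$. We fix a bounded $h$ with $\int_Bhq\dd\mu=p$, and set $\tau=1/(2\sup|h|)$.

\medskip\noindent\textbf{Step 2: perturbing an outcome.}
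Let $\eta_0\in\cH$ and $\delta\in(0,1/2)$. Lyapunov's theorem provides sets $A\subset\cX\setminus B$ and $B'\subset B$ such that
\[
\int_Aq\dd\mu=\frac\delta2\int_{\cX\setminus B}q\dd\mu,\qquad\int_{B'}q\dd\mu=\delta\int_Bq\dd\mu,\qquad\int_{B'}hq\dd\mu=\delta p .
\]
It also provides sets $B_\pm\subset B'$ with $\int_{B_\pm}q\dd\mu=\int_{B'}(\frac12\pm\tau h)q\dd\mu$. The sets $G_\pm=A\cup B_\pm$ satisfy $\int_{G_\pm}q\dd\mu=\delta(\frac12\pm\tau)p$. They are thus fair, with masses $\delta(\frac12\pm\tau)$. Let $y_0=1-\delta$, and define
\[
\eta=1\text{ on }A,\qquad\eta=y_0\text{ on }B',\qquad\eta=\min(\eta_0,1-2\delta)\text{ elsewhere.}
\]
Since $\mu(A\cup B')\le\delta$, we have $\|\eta-\eta_0\|\le\sqrt\delta+2\delta$. It remains to show that $\Gamma(\eta)>0$.

\medskip\noindent\textbf{Step 3: a lower bound on the gap.}
Let $0<\eps\le\eps_0=\delta/(M+1)$. On the one hand,
\[
J_{y_0-\eps}(G_+)+J_{y_0+\eps}(G_-)=2\delta\mu(A)+2\eps\delta\tau .
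\]
On the other hand, let $G'\subset G$ be two fair sets. Their difference $D=G\setminus G'$ is fair, so
\[
0=\int_D\ell(q)\dd\mu\ge\mu(D\cap B')-M\mu(D\setminus B'),
\]
that is, $\mu(D)\le(M+1)\mu(D\setminus B')$. The function $\eta-y_0$ equals $\delta$ on $A$, vanishes on $B'$, and is at most $-\delta$ elsewhere. As $\ones_G+\ones_{G'}=1$ on $D$, we obtain
\begin{align*}
J_{y_0-\eps}(G)+J_{y_0+\eps}(G')&=\int(\eta-y_0)(\ones_G+\ones_{G'})\dd\mu+\eps\mu(D)\\
&\le2\delta\mu(A)-\delta\mu(D\setminus B')+\eps\mu(D)\le2\delta\mu(A).
\end{align*}
For a fair $f$, take $G=\{f\ge y_0-\eps\}$ and $G'=\{f\ge y_0+\eps\}$. The excess risks of these two classifiers add up to at least $2\eps\delta\tau$. Integrating over $\eps$, we see that the left-hand side of \eqref{eq:gap} is at least $2\delta\tau\eps_0^2$. Hence $\Gamma(\eta)\ge2\delta\tau\eps_0^2>0$.
\end{proof}

The failure can be placed at any prescribed threshold, and it persists for approximate minimizers. We prove the following statement in Appendix~\ref{app:threshold}.

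\begin{proposition}\label{prp:threshold}
Assume that \eqref{eq:C} fails, and let $y\in(0,1)$. There exist $c>0$ and a nonempty open set of outcomes on which every fair $f$ with $\cR_{sq}(f)\le\cR^*_{sq}+c$ satisfies $\cR_y(\ones\{f\ge y\})\ge\cR_y^*+c$.
\end{proposition}

Lemma~\ref{lem:gap} and Propositions~\ref{prp:dense} and~\ref{prp:threshold} complete the proof of Theorem~\ref{thm:main}.

\begin{remark}
The failure is not an artifact of ties. For $K=2$, \cite{DG} assumes that $\mu(\eta=F(\Delta),\ \Delta\ne0)=0$ for every measurable $F$. If one outcome $\eta_1$ has this property, so does $(1-\eps)\eta+\eps\eta_1$ for every finitely-valued outcome $\eta$ and every $\eps\in(0,1)$. Such outcomes are dense, so they meet the open sets constructed above.
\end{remark}

\section{Sharp bounds on the failure of the equivalence}\label{sec:size}

We now consider arbitrary populations. The upper bounds rest on the fact that a function of a fair predictor is fair. To show that they are sharp, we first build populations that have very few fair predictors.

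\subsection{Building extremal populations}

\begin{lemma}\label{lem:realize}
Let $A_1,\dots,A_n$ be a partition of $\cX$ into sets of positive mass. Let $W\subset\R^n$ be a subspace of codimension $K-1\ge1$ that contains the constant vectors. There is a sensitive attribute with $K$ values for which a set $G$ is fair if and only if $(\mu_{A_i}(G))_{i\le n}\in W$.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_{K-1}$ be a basis of $W^\perp$, and let $a_K=-\sum_{s<K}a_s$. On $A_i$, define $q_s=1/K+\tau a_s(i)/\mu(A_i)$. This is a probability vector for small $\tau>0$. Then $p_s=1/K$, and $\int_Gq_s\dd\mu-\mu(G)p_s=\tau\sum_ia_s(i)\mu_{A_i}(G)$.
\end{proof}

\begin{lemma}\label{lem:signals}
Let $N\ge2$, and let $Y,Z_1,\dots,Z_N$ be $\{0,1\}$-valued variables such that $Z=(Z_1,\dots,Z_N)$ has full support. Let $X=(Z,\xi)$, where $\xi$ is uniform and independent of $(Y,Z)$. There is a sensitive attribute with $2^N-N$ values for which every $Z_j$ is fair and
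\[
\cR_{sq}^*=\min_j\cR_{sq}(\E[Y|Z_j]).
\]
If a single index $j$ attains the minimum, then $\E[Y|Z_j]$ is the only optimal fair regression function.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:realize} to the sets $\{Z=\omega\}$, with $W$ the space of affine functions of $\omega\in\{0,1\}^N$. Each $Z_j$ is fair. Let $f$ be fair, and let $\rho_\omega$ be the law of $f(X)$ given $Z=\omega$. Then $\rho_\omega=\rho_0+\sum_j\omega_j\gamma_j$ for some signed measures $\gamma_j$, with Jordan decompositions $\gamma_j^+-\gamma_j^-$. The measure $\rho_*=\rho_0-\sum_j\gamma_j^-$ is nonnegative, since it coincides with some $\rho_\omega$ on each piece of the common refinement of the Hahn decompositions. Setting $u_{j,1}=\gamma_j^++\rho_*/N$ and $u_{j,0}=\gamma_j^-+\rho_*/N$, we get
\[
\rho_\omega=\sum_ju_{j,\omega_j}.
\]
Every $\rho_\omega$ has mass one, so $u_{j,0}$ and $u_{j,1}$ have a common mass $\theta_j$, and $\sum_j\theta_j=1$. As $f(X)$ and $Y$ are independent given $Z$,
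\[
\cR_{sq}(f)=\sum_j\sum_{b=0}^1\int\E\big[(Y-z)^2\ones\{Z_j=b\}\big]\dd u_{j,b}(z)\ge\sum_j\theta_j\cR_{sq}(\E[Y|Z_j]).
\]
This gives the value of $\cR^*_{sq}$. If $j$ is the only minimizer and $f$ is optimal, then $\theta_j=1$ and $u_{j,b}$ is the Dirac mass at $\E[Y|Z_j=b]$.
\end{proof}

\subsection{The loss in accuracy}

The accuracy of a classifier $g$ is $\P(g(X)=Y)=1-2\cR_{1/2}(g)$.

\begin{theorem}\label{thm:accuracy}
Let $f^*$ be an optimal fair regression function. If some fair classifier has accuracy $(1+a)/2$, then $\ones\{f^*\ge1/2\}$ has accuracy at least $(1+a^2)/2$. In particular, thresholding loses at most $1/8$. For every $a\in(0,1)$, the bound $(1+a^2)/2$ cannot be improved, even when $K=2$ and $f^*$ is unique.
\end{theorem}

\begin{proof}
The bound follows the computation behind the Cover--Hart inequality \cite{CH}. The function $\E[\eta|f^*]$ is fair, so optimality forces $\E[\eta|f^*]=f^*$. Let $g$ be the given classifier, and write $\tilde Y=2Y-1$, $\tilde f=2f^*(X)-1\in[-1,1]$ and $\tilde g=2g(X)-1$. Then $\E[\tilde Y\tilde g]=a$, and $\ones\{f^*\ge1/2\}$ has accuracy $(1+\E|\tilde f|)/2$. Comparing $f^*$ with the fair prediction $(1+a\tilde g)/2$ gives
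\[
1-\E[\tilde f^2]=\E[(\tilde Y-\tilde f)^2]\le\E[(\tilde Y-a\tilde g)^2]=1-a^2 .
\]
Thus $\E|\tilde f|\ge\E[\tilde f^2]\ge a^2$, and the loss is at most $(a-a^2)/2\le1/8$.

For sharpness, let $a^2<b<a$ and $\P(Y=1)=(1+b)/2$. Take $Z_1$ and $Z_2$ independent given $Y$, with
\[
\P(Z_1=1)=b,\quad\E[\tilde Y|Z_1]=Z_1,\qquad\P(Z_2=1)=\frac{1+b/a}2,\quad\E[\tilde Y|Z_2]=a(2Z_2-1).
\]
Both laws are compatible with $\E[\tilde Y]=b$, and all four values of $Z$ occur given $Y=1$. The risks of $\E[Y|Z_1]$ and $\E[Y|Z_2]$ are $(1-b)/4<(1-a^2)/4$. Lemma~\ref{lem:signals} with $N=2$ yields a population with two groups in which $f^*=(1+Z_1)/2$ is the unique optimum. Thresholding it gives accuracy $(1+b)/2$, whereas the fair classifier $Z_2$ has accuracy $(1+a)/2$. It remains to let $b$ decrease to $a^2$. For $a=1/2$, the loss tends to $1/8$.
\end{proof}

\subsection{A logarithmic inequality for the gap}

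Let $m=\E[Y]\in(0,1)$. Let $\sigma^2=m(1-m)-\cR_{sq}^*$ be the variance explained by fair regression, and let $r=\sigma^2/(m(1-m))\in[0,1]$. Writing $V(y)$ for the supremum of $J_y$ over fair sets, we have
\begin{equation}\label{eq:gapV}
\Gamma(\eta)=2\int_0^1V(y)\dd y-m^2-\sigma^2 .
\end{equation}

\begin{theorem}\label{thm:log}
In every population, with the convention that the middle term is zero when $r=0$,
\[
\Gamma(\eta)\le\frac{\sigma^2}2\log\frac1r\le\frac1{8e}.
\]
For all $m,r\in(0,1)$, the middle term is the supremum of $\Gamma$ over populations and outcomes with these parameters, the number of groups being arbitrary. The factor $1/2$ cannot be lowered even for $K=2$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the upper bound.}
We use a moment bound in the spirit of Scarf \cite{Sca}. Let $G$ be a fair set of mass $t\in(0,1)$, and let $u=\int_G(\eta-m)\dd\mu$. The fair function $\E[Y|\ones_G(X)]$ has risk $m(1-m)-u^2/(t(1-t))$, so $u^2\le\sigma^2t(1-t)$. Together with $0\le\eta\le1$, this gives
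\[
u\le\phi(t):=\min\big\{(1-m)t,\ \sigma\sqrt{t(1-t)},\ m(1-t)\big\},
\]
which also holds for $t\in\{0,1\}$. The function $\phi$ is concave, vanishes at $0$ and $1$, and satisfies $m+\phi'\in[0,1]$. Therefore
\begin{equation}\label{eq:V}
V(y)\le\max_{0\le t\le1}\big(\phi(t)+(m-y)t\big)=\int_0^1(m+\phi'(t)-y)_+\dd t .
\end{equation}
Integrating in $y$ and using \eqref{eq:gapV}, we find $\Gamma(\eta)\le\int_0^1\phi'(t)^2\dd t-\sigma^2$. This is zero if $\sigma=0$. Otherwise, define $t_1\le m\le t_2$ by
\[
\frac{t_1}{1-t_1}=\frac{\sigma^2}{(1-m)^2},\qquad\frac{t_2}{1-t_2}=\frac{m^2}{\sigma^2}.
\]
The three terms defining $\phi$ are active on $[0,t_1]$, $[t_1,t_2]$ and $[t_2,1]$ respectively. The outer intervals contribute $(1-m)^2t_1+m^2(1-t_2)=\sigma^2(1-t_1+t_2)$ to the integral of $(\phi')^2$. The middle one contributes
\[
\sigma^2\int_{t_1}^{t_2}\Big(\frac1{4t(1-t)}-1\Big)\dd t=\frac{\sigma^2}2\log\frac1r-\sigma^2(t_2-t_1).
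\]
This proves the first inequality. The second follows from $\sigma^2\le r/4$ and $r\log(1/r)\le1/e$. It is an equality for $m=1/2$ and $r=1/e$.

\medskip\noindent\textbf{Step 2: sharpness.}
Fix $m,r\in(0,1)$, so that $t_1<t_2$, and choose $s_1,\dots,s_N\in(t_1,t_2)$. Let $Y$ have mean $m$, and let $Z_1,\dots,Z_N$ be independent given $Y$, with
\[
\P(Z_j=1)=s_j,\qquad\P(Z_j=1,\ Y=1)=ms_j+\phi(s_j).
\]
Since $0<\phi(s_j)<\min\{(1-m)s_j,\ m(1-s_j)\}$, each pair $(Y,Z_j)$ has a well-defined law with full support. Each $\E[Y|Z_j]$ has risk $m(1-m)-\sigma^2$, so the population of Lemma~\ref{lem:signals} has the prescribed value of $r$. In this population, $V(y)\ge\phi(t)+(m-y)t$ for all $t\in\{0,s_1,\dots,s_N,1\}$. Recall that $\phi$ is affine on $[0,t_1]$ and on $[t_2,1]$. As the points $s_j$ become dense in $(t_1,t_2)$, the function $V$ thus converges uniformly to the right-hand side of \eqref{eq:V}, and $\Gamma$ converges to the upper bound.

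The construction with two groups is given in Appendix~\ref{app:two}.
\end{proof}

\section{Conclusion and future work}

The equivalence between fair regression and fair classification holds for all outcomes exactly when the population is series-parallel. This property depends only on the law of $(X,S)$, and it comes with a closed formula for the optimal fair regression function. In every other population the equivalence fails generically, by an amount whose worst case is given by Theorems~\ref{thm:accuracy} and~\ref{thm:log}.

Two questions remain open. The constant $1/(8e)$ is approached with a growing number of groups, and we do not know the largest gap for a fixed $K$, even for $K=2$. Also, Proposition~\ref{prp:structure} relies on the finiteness of $K$. For a continuous sensitive attribute, one would need a suitable notion of infinite series-parallel decomposition.

\appendix
\section{Additional proofs}

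\subsection{Proof of Proposition~\ref{prp:threshold}}\label{app:threshold}

We use the following form of the Borwein--Preiss principle \cite{BP}. If $\Psi$ is continuous and bounded below on a nonempty complete metric space and $\delta>0$, there are points $f_i$ and weights $\theta_i\ge0$ with $\sum_i\theta_i=1$ such that $\Psi+\delta\sum_i\theta_id(\cdot,f_i)^2$ attains its minimum.

Let $\cM$ be the set of fair functions in $L^2(\mu)$. It is closed, because independence from $S$ passes to limits in probability. By Proposition~\ref{prp:dense}, there is an outcome $\eta_0$ with $\Gamma(\eta_0)>0$. The principle, applied on $\cM\cap\cH$, gives $f_i,\bar f\in\cM\cap\cH$ such that $\bar f$ minimizes
\[
\Psi_\delta(f)=\|f-\eta_0\|^2+\delta\sum_i\theta_i\|f-f_i\|^2
\]
on $\cM\cap\cH$. Truncation to $[0,1]$ does not increase $\Psi_\delta$, so $\bar f$ is also a minimizer on $\cM$. Let
\[
\eta_1=\frac{\eta_0+\delta\sum_i\theta_if_i+\delta\bar f}{1+2\delta}\in\cH .
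\]
The functions $(1+2\delta)\|f-\eta_1\|^2$ and $\Psi_\delta(f)+\delta\|f-\bar f\|^2$ differ by a constant. Hence
\begin{equation}\label{eq:growth}
\|f-\eta_1\|^2-\|\bar f-\eta_1\|^2\ge\frac\delta{1+2\delta}\|f-\bar f\|^2\qquad\text{for all }f\in\cM .
\end{equation}
By Lemma~\ref{lem:gap}, we can choose $\delta$ small enough that $\Gamma(\eta_1)>0$. By \eqref{eq:gap}, the classifier $\ones\{\bar f\ge y_1\}$ is then suboptimal for $\cR_{y_1}$ and the outcome $\eta_1$, for all $y_1$ in a set of positive Lebesgue measure. We pick such a $y_1$ with $\mu(\bar f=y_1)=0$.

Let $\eta_2$ and $f^\circ$ be the images of $\eta_1$ and $\bar f$ under the map $z\mapsto y+\min(y,1-y)(z-y_1)$. Then $\eta_2\in\cH$. Since $\cM$ is invariant under this map and its inverse, \eqref{eq:growth} holds for the pair $(\eta_2,f^\circ)$. Moreover, $\mu(f^\circ=y)=0$. As $\eta_2-y$ is a positive multiple of $\eta_1-y_1$, the classifier $\ones\{f^\circ\ge y\}$ is suboptimal for $\cR_y$ and the outcome $\eta_2$.

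Suppose that the conclusion fails on every ball centered at $\eta_2$, for every $c>0$. Then there are outcomes $\eta^{(n)}\to\eta_2$ and functions $f^{(n)}\in\cM$ whose two excess risks, computed for $\eta^{(n)}$, tend to zero. The distance to $\cM$ is continuous, so $\|f^{(n)}-\eta_2\|\to\|f^\circ-\eta_2\|$. By \eqref{eq:growth}, $f^{(n)}\to f^\circ$ in $L^2(\mu)$. As $\mu(f^\circ=y)=0$, it follows that $\ones\{f^{(n)}\ge y\}\to\ones\{f^\circ\ge y\}$ in $L^1(\mu)$. The excess risk $\cR_y(g)-\cR_y^*$ is jointly continuous in the classifier and the outcome. Thus $\ones\{f^\circ\ge y\}$ is optimal for $\eta_2$, a contradiction.\qed

\subsection{End of the proof of Theorem~\ref{thm:log}}\label{app:two}

Fix $\beta>1$ and $N\ge2$. For small $\eps>0$, partition $\cX$ into sets $A_0,A_1,\dots,A_N,D$ with
\[
\mu(A_j)=\eps\beta^{2j}\quad(1\le j\le N),\qquad\mu(D)=\eps^2,\qquad\mu(A_0)\ge\tfrac12 .
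\]
Let $\eta=\beta^{-j}$ on $A_j$ for $j\ge1$, and $\eta=0$ on $A_0\cup D$. Then $m=\eps\Lambda$, where $\Lambda=\sum_{j=1}^N\beta^j$. By Lemma~\ref{lem:realize}, there is a sensitive attribute with two values for which $f$ is fair if and only if
\[
\sum_{j=1}^N\rho_j=\rho_D+(N-1)\rho_0,\qquad\text{where }\rho_j=f\sharp\mu_{A_j}\text{ and }\rho_D=f\sharp\mu_D .
\]
In particular, $A_j\cup D$ is fair for each $j\ge1$. The constants in the $O(\cdot)$ terms below depend on $\beta$ and $N$.

We first estimate $\sigma^2$. The quantity $m^2+\sigma^2$ is the supremum of $\int(2\eta f-f^2)\dd\mu$ over fair $f$. For $j\ge1$ and $z\in\R$, we have $\mu(A_j)(2\beta^{-j}z-z^2)\le\eps\min(1,2\beta^N|z|)$. Integrating against $\rho_j$, summing over $j$ and using fairness, we obtain
\[
\int(2\eta f-f^2)\dd\mu\le\eps+\int\Big(2N\eps\beta^N|z|-\frac{z^2}2\Big)\dd\rho_0(z)\le\eps+2N^2\beta^{2N}\eps^2 .
\]
The fair function $\beta^{-1}\ones_{A_1\cup D}$ achieves at least $\eps-\eps^2$. Hence $\sigma^2=\eps+O(\eps^2)$, and $r\to1/\Lambda$ as $\eps\to0$.

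We next bound $V$ from below. For $y\in[\beta^{-N}/2,\beta^{-1}/2]$, choose $j\in\{1,\dots,N\}$ such that $s=2y\beta^j$ lies in $[\beta^{-1},1]$. With $c_\beta=1-(1-\beta^{-1})^2$, we have
\[
V(y)\ge J_y(A_j\cup D)=\eps\,\frac{s(2-s)}{4y}-y\eps^2\ge\frac{c_\beta\,\eps}{4y}-\eps^2 .
\]
For the other values of $y$, we use $V(y)\ge0$. By \eqref{eq:gapV},
\[
\liminf_{\eps\to0}\frac{\Gamma(\eta)}{\sigma^2\log(1/r)}\ge\frac{\frac12c_\beta(N-1)\log\beta-1}{\log\Lambda}.
\]
The right-hand side tends to $c_\beta/2$ as $N\to\infty$, and $c_\beta\to1$ as $\beta\to1$. The factor $1/2$ is therefore optimal for two groups.\qed

\end{document}
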